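\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sublinear variance for first-passage percolation\\ with rapidly mixing weights bounded away from $0$ and $\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
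Benjamini, Kalai and Schramm used Talagrand's influence inequality to bound the variance of the first-passage time from $0$ to $v$ by $C|v|/\log|v|$. That inequality concerns independent variables. Accordingly, the extension to dependent weights by van den Berg and Kiss assumes that the weights can be computed from independent variables by a finitary rule.

We show that no such representation is needed. The same bound holds on $\Z^d$, $d\ge2$, for every stationary field of weights in $[a,b]\subset(0,\infty)$ which mixes at a sufficiently high polynomial rate, in total variation or merely in Wasserstein distance. This covers all stationary finitely dependent fields with such values, and weights given by the plus phase of the Ising model at sufficiently low temperature.

The proof combines a form of Talagrand's bound that tolerates errors on many scales with a logarithmic Sobolev inequality for the passage time, which we derive from mixing alone.
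\end{abstract}

\section{Introduction and statement of results}

\subsection{Statement of the main results}

Fix $d\ge2$ and $0<a\le b<\infty$. Let $X=(X_e)$ be a family of $[a,b]$-valued random variables indexed by the edges of $\Z^d$. We call $X$ stationary if its law is invariant under the translations of $\Z^d$. The passage time between two vertices is
\[
  T(x,y)=\min_{\gamma}\sum_{e\in\gamma}X_e,
\]
where $\gamma$ runs over the paths from $x$ to $y$. A minimizing path is called a geodesic. We identify edges with their midpoints, and all distances are Euclidean.

For independent identically distributed weights, Kesten \cite{Kesten} proved that $\Var T(0,v)\le C|v|$. Talagrand's inequality \cite{Tal} led to the following improvement.

\begin{thm}[Benjamini, Kalai and Schramm \cite{BKS}]\label{thm:BKS}
If the $X_e$ are independent and uniform on $\{a,b\}$, then there is a constant $C$ such that
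\begin{equation}
  \Var T(0,v)\le C\frac{|v|}{\log|v|}\qquad\text{for all }v\in\Z^d\text{ with }|v|\ge2.\label{eq:main}
\end{equation}
\end{thm}

Other i.i.d.\ weights were treated in \cite{BR,DHS}. For dependent weights the closest earlier result is the next one.

\begin{thm}[van den Berg and Kiss, Theorem 1.6 of \cite{BK}]\label{thm:BK}
Let $X$ be stationary, and suppose that it is a function of i.i.d.\ finite-valued variables $(\xi_i)$. Suppose that there are $c,\eta>0$, and for each edge $e$ a list of indices $i_1(e),i_2(e),\ldots$, with two properties. The first $k$ listed variables fail to determine $X_e$ with probability $O(k^{-3d-\eta})$, uniformly in $e$. The first $k$ entries of the lists of $e$ and $e'$ are disjoint whenever $k<c|e-e'|$. Then \eqref{eq:main} holds.
\end{thm}

The hypothesis describes a way of generating $X$. One would like to assume only that distant parts of $X$ are nearly independent. For a finite set of edges $A$, let $P_A$ be the law of $X_A=(X_e)_{e\in A}$. For two laws on $\mathbb{R}^A$ let
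\[
  \cW(P,P')=\min\Big\{\E\sum_{e\in A}|Y_e-Y'_e|\;:\;Y\sim P,\ Y'\sim P'\Big\}
\]
be their Wasserstein distance. We say that $X$ is \emph{mixing with exponent $\kappa$} if there is a constant $C_0$ such that
\begin{equation}
  \cW\left(P_{A\cup B},P_A\otimes P_B\right)\le C_0\,|A\cup B|^2\,\dist(A,B)^{-\kappa}\label{eq:mix}
\end{equation}
for all disjoint finite non-empty sets of edges $A$ and $B$. Our main result is that this is enough.

\begin{thm}\label{thm:main}
For every $d\ge2$ there is a number $\kappa=\kappa(d)$ with the following property. If $X$ is stationary, takes values in $[a,b]\subset(0,\infty)$, and is mixing with exponent $\kappa$, then \eqref{eq:main} holds with a constant depending only on $d,a,b$ and $C_0$.
\end{thm}

The left side of \eqref{eq:mix} is at most $(b-a)|A\cup B|$ times the total variation distance. Total variation is at most $1$, so we may take roots of any bound on it. Hence the theorem applies whenever the total variation distance is $O(|A\cup B|^s\dist(A,B)^{-s\kappa})$ for some $s\ge1$.

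\begin{rem}\label{rem:sharp}
Our proof gives $\kappa=10^8d$, and we have not tried to optimize this. Some lower bound on $\kappa$ is necessary. Let $a<b$ and $0<\kappa\le1$. Independently for each $x\in\Z^d$ and $k\ge1$, mark the ball of radius $2^k$ around $x$ with probability $\eta2^{-k(d+\kappa)}$. Put $X_e=b$ if $e$ lies in a marked ball, and $X_e=a$ otherwise. Ignoring the balls of radius larger than $r$ changes a given weight with probability $O(r^{-\kappa})$, so \eqref{eq:mix} holds. Let $v=(n,0,\ldots,0)$. For small $\eta$ we have $\E T(0,v)\le n(a+b)/2$. But with probability at least $cn^{-\kappa}$ a marked ball covers all edges within distance $n$ of $0$, and then $T(0,v)=bn$. Thus $\Var T(0,v)\ge c'n^{2-\kappa}$.
\end{rem}

\subsection{Background and further motivation for Theorem \ref{thm:main}}

Theorem \ref{thm:BK} rests on the version of Talagrand's inequality in \cite{Kiss}. Let $f$ be a function of i.i.d.\ variables whose smallest atom has mass $p_{min}$, and let $\Delta_if$ be $f$ minus its average over the $i$th variable. Then
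\begin{equation}
  \Var f\le K\log(1/p_{min})\sum_i\frac{\|\Delta_if\|_2^2}{\log\left(e\|\Delta_if\|_2/\|\Delta_if\|_1\right)}.\label{eq:Kiss}
\end{equation}
A mixing field does contain nearly independent many-valued variables, namely its restrictions to blocks separated by corridors. There are three obstacles to applying \eqref{eq:Kiss} to them. First, the corridors contribute more than $|v|^{1/2}$ to the passage time unless the blocks are larger than $|v|^{1/2}$. Second, $\log(1/p_{min})$ is typically of the order of the volume of a block, and the counterexample in \cite{Kiss} to a claim of \cite{Hatami} shows that this factor cannot just be omitted. Third, bounding the influence of a large block is itself a concentration problem for dependent variables.

Under finite range of dependence, Armstrong, Cardaliaguet and Souganidis \cite{ACS} obtained fluctuation bounds of order $|v|^{1/2}$ for the analogous metric problem for Hamilton--Jacobi equations, by a martingale argument. Under \eqref{eq:mix} alone we are not aware of an earlier proof even of a linear variance bound. Here are three classes of examples.

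\begin{cor}\label{cor}
Let $d\ge2$ and let $X$ be stationary with values in $[a,b]\subset(0,\infty)$. Then \eqref{eq:main} holds in each of the following cases.
\begin{enumerate}[(i)]
\item $X$ is finitely dependent: for some $r$, the families $X_A$ and $X_B$ are independent whenever $\dist(A,B)>r$.
\item $X$ is a function of independent variables $(\xi_x)_{x\in\Z^d}$, and for all $e$ and $r\ge1$ the weight $X_e$ is within $L^1$-distance $Cr^{-\kappa(d)}$ of a function of $(\xi_x)_{|x-e|\le r}$.
\item $X_e$ is a fixed symmetric function of the two spins at the ends of $e$ in the plus state of the nearest-neighbour ferromagnetic Ising model, at parameters for which
\begin{equation}
  \langle\sigma_0\rangle^+_{[-r,r]^d}-\langle\sigma_0\rangle^+\le Ce^{-cr}.\label{eq:relax}
\end{equation}
\end{enumerate}
\end{cor}

\begin{proof}
In case (i), \eqref{eq:mix} is clear. In case (ii), replace each weight by its approximation with $r=\dist(A,B)/3$. In case (iii), let $A,B$ be finite sets of vertices at distance greater than $r\sqrt d$. The law of $\sigma_A$ given $\sigma_B$ is stochastically dominated by its law given $\sigma_B\equiv+$. A monotone coupling bounds the total variation distance between these two laws by the sum over $x\in A$ of the differences of the means of $\sigma_x$. After averaging over $\sigma_B$, each difference is at most the left side of \eqref{eq:relax}. So the law of $(\sigma_A,\sigma_B)$ is within $2C|A|e^{-cr}$ of the product of its marginals.
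\end{proof}

Case (ii) includes $[a,b]$-valued Lipschitz functions of Gaussian moving averages with rapidly decaying kernel, where finitely many of the $\xi_x$ need never determine a weight. The bound \eqref{eq:relax} is a standard consequence of the cluster expansion at zero field and sufficiently low temperature (see \cite[Chapter 5]{FV}). There the plus state is not a finitary factor of any i.i.d.\ field \cite{BS}. The Ising results of \cite{BK} are for $\beta<\beta_c$.

Theorem \ref{thm:main} does not contain all of \cite{BK}: our exponent is larger, and we do not allow zero weights. Nor do we improve on the order $|v|/\log|v|$. For progress on that question in rotationally invariant models, see \cite{BSS,AB}.

\medskip

We now describe the proof. We cut space into nearly independent cells, cut these again, and so on. Proposition \ref{prop:tal} lets us compute the influence of a block after making only the cuts that isolate that block. The errors from different cuts on one scale then add in squares. The proposition also replaces the factor $\log(1/p_{min})$ by an entropy along each coordinate. For this we adapt the monotone rearrangement and binary expansion of Bourgain, Kahn, Kalai, Katznelson and Linial \cite{BKKKL}. Keller \cite{Keller} identified entropy as the right notion of influence in their argument for Boolean functions.

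The main part of the proof is Proposition \ref{prop:LSI}, which bounds the entropy due to one cell by the expected number of geodesic edges near it. The difficulty is that a cut can move the geodesic, and losing a constant factor on each scale would be fatal. So each time we cut a cell, we also raise all weights near it slightly. The increase is large enough to stop the geodesic from spending noticeably more time there, and small enough to add little variance. The use of quantiles in Step 3 of that proof is modelled on \cite{DHS}, and the random translation in Section \ref{sub:end} is a variant of the averaging in \cite{BKS}.

\section{Proof of Theorem \ref{thm:main}}

Throughout the proof
\[
  \alpha=\frac1{100},\qquad \varepsilon=\frac{\alpha^2}{12d},\qquad\kappa=10^8d.
\]
The letter $K$ denotes universal constants, and $C$ denotes constants depending only on $d,a,b,C_0$. Both may change from line to line.

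\subsection{An entropy estimate}

For a bounded random variable $f\ge0$ let $\Ent(f)=\E[f\log f]-\E f\log\E f$. We use two standard facts \cite[Chapter 4]{BLM}. The first is
\begin{equation}
  \E[fh]\le\Ent(f)+\E f\,\log\E e^h.\label{eq:entineq}
\end{equation}
The second is that $\Ent(f)\le\sum_i\E\Ent_i(f)$ for a function of independent variables. Here and below, a subscript $i$ on a functional means that it is computed in the $i$th variable with the others fixed.

Following Bobkov and G\"otze \cite{BG}, for bounded real $g$ we put
\[
  \cL(g)=\sup_{c\in\mathbb R}\Ent\left((g+c)^2\right).
\]
Letting $c\to\infty$ gives $\cL(g)\ge2\Var g$. For a function of independent variables,
\begin{equation}
  \cL(g)\le\sum_i\E\,\cL_i(g).\label{eq:tensor}
\end{equation}
In the next lemma it matters that the first term on the right has coefficient $1$.

\begin{lem}\label{lem:pert}
Let $g,r$ be bounded random variables with $|r|\le M$ and $\E r^2\le s\le M^2$. Then
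\[
  \sqrt{\cL(g+r)}\le\sqrt{\cL(g)}+K\sqrt{s\log(eM^2/s)}.
\]
\end{lem}

\begin{proof}
Note that $s\log(eM^2/s)$ is increasing and concave on $[0,M^2]$. Fix $c$, and let $u=g+c+tr$ and $h(t)=\Ent(u^2)$. If $u=0$ almost surely, then $h(t)=h'(t)=0$. Otherwise, with $y=u^2/\E u^2$,
\[
  h(t)=\E u^2\cdot\E[y\log y-y+1],\qquad h'(t)=2\E[ru\log y].
\]
For all $y\ge0$ we have $y\log^2y\le K\log(e+y)(y\log y-y+1)$, as one sees by comparing the two sides near $0$, $1$ and $\infty$. So the Cauchy--Schwarz inequality gives $h'(t)^2\le K\,\E[r^2\log(e+y)]\,h(t)$. By \eqref{eq:entineq},
\[
  \E[r^2\log(e+y)]\le\Ent(r^2)+\log(e+1)\,\E r^2\le2s\log(eM^2/s).
\]
Now integrate the derivative of $\sqrt{h+\eta}$ over $[0,1]$, let $\eta\downarrow0$, and take the supremum over $c$.
\end{proof}

\subsection{Talagrand's bound with errors on many scales}

Let $(\xi_i)_{i\in I}$ be independent random vectors, indexed by the leaves of a finite rooted tree. Suppose that every vertex $R$ of the tree carries a bounded function $F_R$ of $(\xi_i)_{i\in I}$, and that \emph{siblings carry the same function}. Let $F$ be the function at the root. If $R$ is not a leaf, let $r_R$ be $F_R$ minus the function carried by its children. Put
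\[
  \rho=\sum_{j\ge0}\Big(\sum_{R\text{ non-leaf of depth }j}\|r_R\|_2^2\Big)^{1/2},
  \qquad
  \delta(B)=\big\|F-\E[F\mid\xi_i,\ i\notin B]\big\|_2\quad(B\subseteq I).
\]
The following proposition bounds $F$ in terms of the influence of $\xi_i$ on $F_i$, rather than on $F$.

\begin{prop}\label{prop:tal}
Suppose that, for each leaf $i$, changing $\xi_i$ alone changes $F_i$ by at most $M$. Suppose also that $\E|F_i-F_i'|\le M\pi_i$, where $F_i'$ is obtained from $F_i$ by resampling $\xi_i$ independently. Then for all $B,H\subseteq I$ and $t\ge1$,
\begin{align}
  \delta(B)&\le\rho+M\Big(\sum_{i\in B}\pi_i\Big)^{1/2},\label{eq:ES}\\
  \sqrt{\Var F}&\le\delta(H)+\rho+K\Big(\sum_{i\notin H}\Big(\frac{\E\cL_i(F_i)}{t}+3^tM^2\pi_i^{5/4}\Big)\Big)^{1/2}.\label{eq:tal}
\end{align}
\end{prop}

We first replace $\cL$ by a functional that behaves well under rearrangement. Let $\Omega=\{0,\ldots,2^N-1\}$ with the uniform measure. For $x\in\Omega$ let $x^k$ be $x$ with its $k$th most significant binary digit flipped, and put $D_kg(x)=(g(x)-g(x^k))/2$. The function $\varphi(s)=s\log(e/s)$ is increasing and concave on $[0,1]$. For $g:\Omega\to\mathbb R$ define
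\[
  \cN(g)=\iint_{u<u'}\varphi\big(\PP(g\le u)\big)\,\varphi\big(\PP(g>u')\big)\,du\,du'.
\]

\begin{lem}\label{lem:N}
For $g,h:\Omega\to\mathbb R$ the following hold.
\begin{enumerate}[(a)]
\item $\cN(g)\le4\cL(g)$.
\item $\cN(g\vee h)+\cN(g\wedge h)\le\cN(g)+\cN(h)$.
\item If $g$ is increasing and $g'$ is an independent copy of $g$, then
\[
  \sum_k\|D_kg\|_2^2\le8\cN(g),\qquad\|D_kg\|_1\le\min\left\{2^{-k}(\max g-\min g),\ \E|g-g'|\right\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We use the identity $(y-z)_+^2=2\iint_{u<u'}\one\{z\le u,\ y>u'\}\,du\,du'$.

(a) We may assume $\E g=0$. Let $g^*$ be the increasing function on $(0,1)$ with the same law as $g$. Since $\varphi'(s)=\log(1/s)$, and this has integral $1$,
\[
  \cN(g)=\frac12\int_0^1\!\!\int_0^1\big(g^*(s')-g^*(s)\big)_+^2\log\frac1s\log\frac1{1-s'}\,ds\,ds'
  \le\int_0^1g^*(s)^2\log\frac1{s(1-s)}\,ds.
\]
We have $\int_0^1(s(1-s))^{-1/2}ds=\pi<e^2$. So by \eqref{eq:entineq} the last integral is at most $2\Ent(g^2)+4\E g^2\le4\cL(g)$.

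(b) Fix $u<u'$, and write $p(g)=\varphi(\PP(g\le u))$ and $q(g)=\varphi(\PP(g>u'))$. By concavity of $\varphi$, each of $p$ and $q$ satisfies the inequality in (b). Both are non-negative, $p$ is decreasing and $q$ is increasing. Hence
\begin{align*}
  (pq)(g\vee h)-(pq)(g)&=p(g\vee h)\big[q(g\vee h)-q(g)\big]+q(g)\big[p(g\vee h)-p(g)\big]\\
  &\le p(h)\big[q(h)-q(g\wedge h)\big]+q(g\wedge h)\big[p(h)-p(g\wedge h)\big]\\
  &=(pq)(h)-(pq)(g\wedge h).
\end{align*}
Integrate over $u<u'$.

(c) For $u\le u'$ let $p_k(u,u')=\PP(g(x)\le u,\ g(x^k)>u')$. Then
\[
  \|D_kg\|_2^2=\iint_{u<u'}p_k(u,u')\,du\,du',\qquad\|D_kg\|_1=\int p_k(u,u)\,du.
\]
The sets $\{g\le u\}$ and $\{g>u'\}$ are an initial and a final interval of $\Omega$, and they are disjoint. Call their measures $s$ and $s'$. As $|x-x^k|=2^{N-k}$, we have $p_k\le\min\{s,s',2^{-k}\}$, and $p_k=0$ unless $s+s'>1/2$. Therefore
\[
  \sum_kp_k\le2\varphi(s\wedge s')\,\one\{s\vee s'\ge1/4\}\le8\varphi(s)\varphi(s'),
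\]
which gives the first bound. For the second, note that $p_k(u,u)$ vanishes outside $[\min g,\max g]$, and that it is at most $s\wedge(1-s)\le2s(1-s)$. The integral of $2s(1-s)$ over $u$ is $\E|g-g'|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tal}]
\textbf{Step 1} Write each $\xi_i$ as a function of a uniform variable on $[0,1]$. Replace every $F_R$ by its conditional expectation given the first $N$ binary digits of these variables. The hypotheses are preserved, and the new functions converge boundedly to the old ones as $N\to\infty$. All terms of \eqref{eq:ES} and \eqref{eq:tal} converge as well, the terms $\E\cL_i(F_i)$ by Lemma \ref{lem:pert}. So we may assume that each $\xi_i$ is uniform on $\Omega$. Every function then has a Walsh expansion $G=\sum_S\hat G(S)w_S$, where $S$ runs over the sets of digits $(i,k)$.

\textbf{Step 2} Fix $B\subseteq I$. Let $n_R(S)$ be the number of $(i,k)\in S$ such that $i\in B$ and $i$ lies in the subtree rooted at $R$. Write $n(S)$ for its value at the root. Suppose that $G$ satisfies $\langle F,G\rangle=\|G\|_2^2$, and that $\hat G(S)=0$ whenever $n(S)=0$. Define
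\[
  u_R=\sum_{S:\,n(S)>0}\frac{n_R(S)}{n(S)}\hat G(S)w_S.
\]
At the root this is $G$. For a non-leaf $R$ it is the sum of the $u_{R'}$ over the children $R'$ of $R$. Since siblings carry the same function,
\[
  \langle F_R,u_R\rangle=\langle r_R,u_R\rangle+\sum_{R'}\langle F_{R'},u_{R'}\rangle.
\]
By Parseval's formula $\sum_R\|u_R\|_2^2\le\|G\|_2^2$, when $R$ runs over the vertices of one depth, or over the leaves. Summing over the tree and applying Cauchy--Schwarz at each depth, we get
\begin{equation}
  \|G\|_2^2\le\rho\|G\|_2+\sum_{i\in B}\langle F_i,u_i\rangle.\label{eq:tele}
\end{equation}
Take $G=F-\E[F\mid\xi_i,\ i\notin B]$. As $u_i$ has mean zero in $\xi_i$, we have $\langle F_i,u_i\rangle=\langle\Delta_iF_i,u_i\rangle$. Also $\|\Delta_iF_i\|_2^2=\frac12\E(F_i-F_i')^2\le M^2\pi_i$. Cauchy--Schwarz now gives \eqref{eq:ES}.

\textbf{Step 3} By Lemma \ref{lem:N}(a), it suffices to prove \eqref{eq:tal} with $\cN$ in place of $\cL$. We reduce this to the case where all the $F_R$ are increasing in every variable.

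For $j\in I$ and $x<y$ in $\Omega$, consider the following operation on a function. Its sections $g$ at $\xi_j=x$ and $h$ at $\xi_j=y$ are replaced by $g\wedge h$ and $g\vee h$, respectively. Apply the operation to all the $F_R$. It permutes the values on each line in direction $j$. So it preserves $\Var F$, $\E\cN_j(F_j)$ and the hypotheses on $F_j$, and it preserves $\delta(H)$ if $j\in H$. For convex $\psi$ and real numbers $g,h,g',h'$,
\[
  \psi(g\vee h-g'\vee h')+\psi(g\wedge h-g'\wedge h')\le\psi(g-g')+\psi(h-h').
\]
Take $\psi(z)=z^2$. It follows that $\|r_R\|_2$ does not increase. Neither does $\delta(H)$ if $j\notin H$, because $2\delta(H)^2$ is the mean square change of $F$ when the variables in $H$ are resampled. The choices $\psi(z)=|z|$ and $\psi(z)=(|z|-M)_+$ show that the hypotheses on $F_i$, $i\ne j$, are preserved. By Lemma \ref{lem:N}(b), $\E\cN_i(F_i)$ does not increase for $i\neq j$.

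A fixed finite sequence of these operations sorts all lines in direction $j$, and they preserve monotonicity in the other directions. Treating each $j$ in turn completes the reduction.

\textbf{Step 4} Apply \eqref{eq:tele} with $B=I\setminus H$ and $G=\E[F\mid\xi_i,\ i\notin H]-\E F$. Then $\sqrt{\Var F}\le\delta(H)+\|G\|_2$, and $n(S)=|S|$ whenever $\hat G(S)\ne0$. Hence
\begin{equation}
  \sum_{i\notin H}\langle F_i,u_i\rangle=\sum_{i\notin H}\sum_k\sum_{S\ni(i,k)}\frac{\hat F_i(S)\hat G(S)}{|S|}
  \le\|G\|_2\Big(\sum_{i\notin H}\sum_k\sum_{S\ni(i,k)}\frac{\hat F_i(S)^2}{|S|}\Big)^{1/2}.\label{eq:CS}
\end{equation}
Let $f_{ik}=\sum_{S\ni(i,k)}\hat F_i(S)w_S$. This is $D_k$ applied to $F_i$ in the variable $\xi_i$. Bonami's inequality \cite{Bonami} states that $\sum_S3^{-|S|}\hat f(S)^2\le\|f\|_{4/3}^2$. Splitting the sum at $|S|=t$ and using $|f_{ik}|\le M$, we get
\[
  \sum_{S\ni(i,k)}\frac{\hat F_i(S)^2}{|S|}\le\frac{\|f_{ik}\|_2^2}t+3^tM^{1/2}\|f_{ik}\|_1^{3/2}.
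\]
By Lemma \ref{lem:N}(c), $\sum_k\|f_{ik}\|_2^2\le8\E\cN_i(F_i)$ and $\|f_{ik}\|_1\le M\min\{2^{-k},\pi_i\}$. Moreover $\min\{2^{-k},\pi_i\}^{3/2}\le2^{-k/4}\pi_i^{5/4}$. Inserting these bounds in \eqref{eq:CS} and \eqref{eq:tele} proves \eqref{eq:tal}.
\end{proof}

\subsection{Cutting a cell}\label{sub:cut}

Fix $v\in\Z^d$. For weights $\omega=(\omega_e)$ we write $T_\omega(x,y)$ for the passage times, and $T(\omega)=T_\omega(0,v)$. An $\omega$-geodesic is a geodesic from $0$ to $v$. All weights below lie in $[a,b+2]$, so a geodesic between $x$ and $y$ has at most $C|x-y|$ edges. This has two consequences.
\begin{itemize}
\item[(G1)] $T_\omega(x,y)$ depends only on the weights within distance $C|x-y|$ of $x$.
\item[(G2)] Consider a set of edges of diameter at most $r$, where $r\ge1$. A geodesic has at most $Cr$ edges from its first to its last edge in the set. In particular, changing the weights on the set changes $T(\omega)$ by at most $Cr$.
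\end{itemize}

For a scale $\ell\ge2$ put
\[
  \ell'=\ell^{1-\alpha},\qquad w=\ell^\alpha,\qquad\tau=\ell^{-2/3}.
\]
An \emph{$\ell$-cell} is a non-empty set $R$ of edges of diameter at most $\ell$. We regard the scale as part of the cell. Let $R^+$ be the set of edges within distance $w$ of $R$, and let
\[
  \lambda_R(\omega)=\min\left\{|\gamma\cap R^+|:\gamma\text{ is an }\omega\text{-geodesic}\right\}\le C\ell.
\]
We will use the following several times.

\medskip
\noindent\textbf{Observation:} $\lambda_R(\omega)=0$ if and only if $T(\omega)$ equals the least weight of a path from $0$ to $v$ avoiding $R^+$. This least weight, which may be infinite, does not depend on the weights in $R^+$.
\medskip

An \emph{$\ell$-configuration on $R$} is a random family $\omega$ of the following form. On $R$ we have $\omega_e=X_e+s$, where $X_R$ has law $P_R$ and $s\in[0,\tau]$ is a constant. Off $R$ the weights are arbitrary constants in $[a,b+\tau]$.

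For the rest of this subsection $\ell$ exceeds a large constant. Take a grid of hyperplanes dividing $\mathbb R^d$ into cubes of side $h=\ell'/\sqrt d$. Translate it uniformly modulo its period, and rotate it by an independent Haar-distributed rotation. Let $\Gamma$ be the set of edges of $R$ within distance $w$ of one of the hyperplanes. The \emph{children} $R_1,\ldots,R_k$ of $R$ are the non-empty intersections of $R\setminus\Gamma$ with the cubes. They are $\ell'$-cells at mutual distances greater than $2w$. So the sets $R_i^+$, which are defined at scale $\ell'$, are disjoint subsets of $R^+$. Applying \eqref{eq:mix} fewer than $|R|$ times gives
\begin{equation}
  \cW\left(P_{R_1\cup\cdots\cup R_k},\,P_{R_1}\otimes\cdots\otimes P_{R_k}\right)\le C\ell^{3d-\alpha\kappa}.\label{eq:multi}
\end{equation}

Given the grid, let $(X_R,X')$ be any coupling of $P_R$ with $P_{R_1}\otimes\cdots\otimes P_{R_k}$. Note that $X_R$ is independent of the grid. Let $\mathcal S$ be the event that $|X_e-X'_e|\le1/\ell$ for all $e\in R\setminus\Gamma$. The \emph{cut version} of an $\ell$-configuration $\omega$ is
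\[
  \omega'_e=\begin{cases}
    X'_e+s+\tau&\text{if }e\in R\setminus\Gamma,\\
    b+2\tau&\text{if }e\in\Gamma,\\
    \omega_e+\tau&\text{if }e\in R^+\setminus R,\\
    \omega_e&\text{otherwise.}
  \end{cases}
\]
We have $2\tau\le(\ell')^{-2/3}$. Hence, given the grid and the weights on the other children, $\omega'$ is an $\ell'$-configuration on $R_i$.

\begin{lem}\label{lem:cut}
Let $r=T(\omega')-T(\omega)$, $\lambda=\lambda_R(\omega)$ and $\lambda'=\lambda_R(\omega')$. Then $|r|\le C\ell$. On $\mathcal S$, if $\lambda=0$ then $\lambda'=0$. Moreover, with expectations taken also over the grid,
\[
  \E[r^2\one_{\mathcal S}]\le C\ell^{-1/3}\,\E\lambda,\qquad\E[\lambda'\one_{\mathcal S}]\le(1+C\ell^{-1/4})\,\E\lambda.
\]
\end{lem}

\begin{proof}
The first claim is (G2). Choose, as a function of $\omega$, an $\omega$-geodesic $\gamma$ with $|\gamma\cap R^+|=\lambda$. Let $\chi=|\gamma\cap\Gamma|$, so that $\chi\le\lambda$. On $\mathcal S$,
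\[
  (\tau-1/\ell)\one_{R^+}\le\omega'-\omega\le(\tau+1/\ell)\one_{R^+}+C\one_\Gamma.
\]
Sum the lower bound along an $\omega'$-geodesic and the upper bound along $\gamma$. This gives
\begin{equation}
  (\tau-1/\ell)\lambda'\le r\le(\tau+1/\ell)\lambda+C\chi\qquad\text{on }\mathcal S,\label{eq:sandwich}
\end{equation}
and the second claim follows.

Now fix $\omega$ and average over the grid. Write $\chi\le\chi_1+\cdots+\chi_d$, with one term for each of the $d$ families of parallel hyperplanes. Consider one family, with unit normal $\theta$. Given $\theta$, an edge is within distance $w$ of the family with probability at most $2w/h$. If two edges $e\ne e'$ of $R$ both are, then $\langle e-e',\theta\rangle$ is within $2w$ of $h\Z$. This confines $\langle e-e',\theta\rangle/|e-e'|$ to at most $C\ell/h$ intervals of length $4w/|e-e'|$. A coordinate of a uniform unit vector lies in a given interval of length $t$ with probability at most $C\sqrt t$. By (G2), the sum of $|e-e'|^{-1/2}$ over $e'\in(\gamma\cap R)\setminus\{e\}$ is at most $C\sqrt\ell$. Therefore
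\[
  \E[\chi\mid\omega]\le C\frac wh\lambda\le C\ell^{2\alpha-1}\lambda,\qquad
  \E[\chi^2\mid\omega]\le C\frac wh\Big(1+\frac\ell h\sqrt{w\ell}\Big)\lambda\le C\ell^{4\alpha-1/2}\lambda.
\]
By \eqref{eq:sandwich} and $\lambda\le C\ell$, on $\mathcal S$ we have
\[
  r^2\le C\ell^{-1/3}\lambda+C\chi^2,\qquad\lambda'\le(1+C\ell^{-1/3})\lambda+C\ell^{2/3}\chi.
\]
Taking expectations finishes the proof.
\end{proof}

\subsection{A logarithmic Sobolev inequality for one cell}

For $q\in[0,1]$ put
\[
  \Psi_\ell(q)=\ell^{\alpha/2}q^{1-\varepsilon}\,\one\{q\le\ell^{-4d}\}.
\]
This term accounts for cells which are visited very rarely. For such cells the failure probability of our couplings need not be negligible.

\begin{prop}\label{prop:LSI}
Let $2\le\ell\le|v|$, and let $\omega$ be an $\ell$-configuration on an $\ell$-cell $R$. Put $\Lambda=\E\lambda_R(\omega)$ and $q=\PP(\lambda_R(\omega)>0)$. Then
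\begin{equation}
  \cL\big(T(\omega)\big)\le C\big(\Lambda+\Psi_\ell(q)\big).\label{eq:LSI}
\end{equation}
\end{prop}

\begin{proof}
Let $A(\ell)$ be the least number, not smaller than $1$, that can serve as the constant in \eqref{eq:LSI} for all $\ell$-cells and $\ell$-configurations. We will show that $A(\ell)\le C\ell^3$, and that
\begin{equation}
  A(\ell)\le\big(1+C\ell^{-\alpha^2/4}\big)A(\ell')\label{eq:rec}
\end{equation}
whenever $\ell$ exceeds a constant $\ell_*$. We then iterate \eqref{eq:rec} until the scale is at most $\ell_*$. The scales used, in increasing order, are at least $\ell_*^{(1-\alpha)^{-j}}$, $j=0,1,\ldots$. So the product of the factors is bounded, and the proposition follows.

\textbf{Step 1} By (G2) and the Observation, $T(\omega)$ is a constant plus a variable which is bounded by $C\ell$ and vanishes with probability at least $1-q$. Lemma \ref{lem:pert} gives
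\begin{equation}
  \cL(T(\omega))\le C\ell^2q\log(e/q).\label{eq:trivial}
\end{equation}
Since $q\le\Lambda$, this implies $A(\ell)\le C\ell^3$. From now on $\ell>\ell_*$. If $q\le\ell^{-6/\varepsilon}$, the right side of \eqref{eq:trivial} is at most
\[
  C\ell^2q^{1-\varepsilon/2}\le C\ell^{-1}q^{1-\varepsilon}\le\Psi_\ell(q).
\]
So in proving \eqref{eq:rec} we may assume that $q>\ell^{-6/\varepsilon}$.

\textbf{Step 2} Cut $R$ as in Section \ref{sub:cut}, using a coupling that attains the distance in \eqref{eq:multi}. We have $\alpha\kappa=10^6d$ and $6/\varepsilon=720000\,d$. So Markov's inequality gives $\PP(\mathcal S^c)\le C\ell^{3d+1-\alpha\kappa}\le\ell^{-3}q$. By Lemma \ref{lem:cut},
\begin{equation}
  \E r^2\le C\ell^{-1/3}\Lambda,\qquad\E\lambda'\le(1+C\ell^{-1/4})\Lambda,\qquad\PP(\lambda'>0)\le2q.\label{eq:three}
\end{equation}
Apply Lemma \ref{lem:pert} for each fixed grid. Square the result, using $(x+y)^2\le(1+t)x^2+(1+1/t)y^2$ with $t=\ell^{-1/10}$. Then average over the grid, using the concavity of $s\log(eM^2/s)$. As $\Lambda>\ell^{-6/\varepsilon}$, the logarithm is at most $C\log\ell$. We obtain
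\begin{equation}
  \cL(T(\omega))\le(1+\ell^{-1/10})\,\E\cL(T(\omega'))+C\ell^{-1/5}\Lambda,\label{eq:step2a}
\end{equation}
where $\cL(T(\omega'))$ is computed given the grid.

Let $\lambda_i=\lambda_{R_i}(\omega')$. Let $q_i$ be the probability that $\lambda_i>0$, given the grid and the weights on the other children. The $R_i^+$ are disjoint subsets of $R^+$, so $\sum_i\lambda_i\le\lambda'$. By \eqref{eq:tensor} and the definition of $A(\ell')$,
\begin{equation}
  \E\cL(T(\omega'))\le A(\ell')\big(\E\lambda'+\Theta\big),\qquad\text{where }\Theta=\E\sum_i\Psi_{\ell'}(q_i).\label{eq:step2b}
\end{equation}
In view of \eqref{eq:three}--\eqref{eq:step2b}, it remains to prove that
\begin{equation}
  \Theta\le C\ell^{-\alpha^2/4}\big(\Lambda+\Psi_\ell(q)\big).\label{eq:Theta}
\end{equation}

\textbf{Step 3} In this step and the next, the grid is fixed. We bound $q_i$ from below by a local quantity. Let $\omega''$ be $\omega'$ with the weights on $R_i$ resampled, and define
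\[
  V_i=\min_{x,y}\PP\big(T_{\omega''}(x,y)\le T_{\omega'}(x,y)\,\big|\,\omega'\big),
\]
where $x,y$ run over the endpoints of the edges of $R_i^+$. Given the other children, each of these probabilities is the distribution function of a random variable evaluated at that variable. It is therefore at most $t$ with probability at most $t$. A union bound gives
\begin{equation}
  \PP(V_i\le t)\le C\ell^{2d}t.\label{eq:V}
\end{equation}

We claim that $q_i\ge V_i$ on $\{\lambda_i>0\}$. On this event $T(\omega')$ is smaller than the weight of every path avoiding $R_i^+$. Take an $\omega'$-geodesic. Let $x$ be the start of its first edge in $R_i^+$, and $y$ the end of its last one. The parts before $x$ and after $y$ have the same weights in $\omega''$ as in $\omega'$. So $T_{\omega''}(x,y)\le T_{\omega'}(x,y)$ implies $T(\omega'')\le T(\omega')$, and then $\lambda_{R_i}(\omega'')>0$ by the Observation. This proves the claim.

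Put $Y_i=V_i^{-\varepsilon}\one\{V_i\le(\ell')^{-4d}\}$, and let $\mathcal E$ be the event that $\lambda_i>0$ for some $i$. By the definition of $q_i$ and the claim,
\begin{equation}
  \sum_i\E\Psi_{\ell'}(q_i)=(\ell')^{\alpha/2}\sum_i\E\Big[q_i^{-\varepsilon}\one\{\lambda_i>0,\ q_i\le(\ell')^{-4d}\}\Big]
  \le(\ell')^{\alpha/2}\,\E\Big[\one_{\mathcal E}\sum_iY_i\Big].\label{eq:step3}
\end{equation}

\textbf{Step 4} We show that
\begin{equation}
  \PP\Big(\sum_iY_i>t\Big)\le C\ell^{3d}t^{-1/\varepsilon}\qquad\text{for all }t>0.\label{eq:tail}
\end{equation}
By (G1), $Y_i$ depends only on the children within distance $C\ell'$ of $R_i$. The children lie in distinct cubes of side $\ell'/\sqrt d$. So they can be divided into $C$ classes, in each of which the $Y_i$ are independent. It suffices to treat one class.

There are at most $C\ell^d$ children, so \eqref{eq:V} gives $\sum_i\PP(Y_i>0)\le C\ell^{3d}(\ell')^{-4d}\le1$. Let $N_i$ be the number of $j\ne i$ in the class with $Y_j>0$. Then $N_i$ is independent of $Y_i$, and $\E e^{N_i}\le e^{e-1}$. If the sum over the class exceeds $t$, then $Y_i>t/(1+N_i)$ for some $i$. By \eqref{eq:V}, this has probability at most
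\[
  \sum_iC\ell^{2d}\,\E\big[(1+N_i)^{1/\varepsilon}\big]\,t^{-1/\varepsilon}\le C\ell^{3d}t^{-1/\varepsilon}.
\]
This proves \eqref{eq:tail}. It follows that
\[
  \E\Big[\one_{\mathcal E}\sum_iY_i\Big]\le\int_0^\infty\min\big\{\PP(\mathcal E),C\ell^{3d}t^{-1/\varepsilon}\big\}\,dt\le C\ell^{3d\varepsilon}\,\PP(\mathcal E)^{1-\varepsilon}.
\]

\textbf{Step 5} Insert the last bound in \eqref{eq:step3} and average over the grid. Let $p$ be the probability of $\mathcal E$ with the grid random. Since $3d\varepsilon=\alpha^2/4$, Jensen's inequality gives
\[
  \Theta\le C\ell^{\alpha/2-\alpha^2/4}p^{1-\varepsilon}.
\]
On $\mathcal E$, every $\omega'$-geodesic has an edge within distance $(\ell')^\alpha\le w/2$ of $R$. It has at least $|v|\ge w$ edges in all, so it has at least $w/3$ edges in $R^+$. Thus $\lambda'\ge w/3$ on $\mathcal E$, and \eqref{eq:three} yields
\[
  p\le2q\qquad\text{and}\qquad p\le C\ell^{-\alpha}\Lambda.
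\]
There are three cases.
\begin{itemize}
\item If $q\le\ell^{-4d}$, then $\Theta\le C\ell^{-\alpha^2/4}\Psi_\ell(q)$.
\item If $p\ge\ell^{-8d}$, then $\Theta\le C\ell^{\alpha/2+8d\varepsilon}p\le C\ell^{-\alpha/4}\Lambda$.
\item If $q>\ell^{-4d}$ and $p<\ell^{-8d}$, then $\Theta\le C\ell^{-4d-1}\le C\ell^{-1}\Lambda$.
\end{itemize}
In each case \eqref{eq:Theta} holds.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:main}}\label{sub:end}

Let $n=|v|$. Since $T(0,v)\le Cn$, we may assume that $n$ exceeds a large constant.

\textbf{Step 1} Add to the weights independent variables uniform on $[0,1/n]$. This changes $T(0,v)$ by at most $C$. The new field is stationary, takes values in $[a,b+1]$, and satisfies \eqref{eq:mix} with the same $C_0$. If this noise is added to two fixed vectors $y,y'$, the resulting laws are within total variation distance $n\sum_e|y_e-y'_e|$. So for the new field, \eqref{eq:mix} and \eqref{eq:multi} also hold in total variation, with an extra factor $n$ on the right. From now on $X$ denotes the new field, and we write $b$ for $b+1$.

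\textbf{Step 2} We construct a tree to which Proposition \ref{prop:tal} applies. Let $R_0$ be the set of edges within distance $C_1n$ of $0$, where the constant $C_1\ge1$ is so large that $T(0,v)$ depends only on $X_{R_0}$. Put $\ell_0=2C_1n$ and $\ell_{j+1}=\ell_j^{1-\alpha}$. There are universal integers $j_0<J$ such that $m=\ell_{j_0}$ and $L=\ell_J$ satisfy
\[
  n^{3/10}\le m\le n^{1/3},\qquad n^{1/60}\le L\le n^{1/50}.
\]
For each $j<J$ fix a grid as in Section \ref{sub:cut} for the scale $\ell_j$; the grids will be chosen in Step 3. Starting from the $\ell_0$-cell $R_0$, use the $j$th grid to cut all cells of depth $j$. This gives a tree of at most $Cn^d$ cells. We call the cells of depth $J$ \emph{blocks}. Distinct blocks are at distance at least $L^\alpha$.

To each block $Q$ attach a variable $X^Q$ with law $P_Q$. To each cell $R$ of depth less than $J$ give one extra child, an \emph{auxiliary leaf}, and attach to it a uniform variable $U_R$. Let all these variables be independent.

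Working upwards, we construct for each cell $R$ a variable $X^R$ with law $P_R$. It is a function of $U_R$ and of the variables $X^{R_i}$ of the child cells, which are independent. We choose it to agree with all the $X^{R_i}$ with the largest possible probability. Let $\mathcal G$ be the event that all these agreements occur. By Step 1,
\[
  \PP(\mathcal G^c)\le Cn^{4d+1}L^{-\alpha\kappa}\le n^{-10d}.
\]
We realize the field $X$ so that $X_{R_0}=X^{R_0}$. On $\mathcal G$ we have $X_Q=X^Q$ for every block $Q$.

Working downwards, we attach weights $\omega^R$ to the vertices of the tree. At the root they equal $X^{R_0}$ on $R_0$ and $b$ elsewhere. All children of a cell $R$, including the auxiliary leaf, receive the cut version of $\omega^R$ formed with $X'=(X^{R_i})_i$. By induction, for a cell $R$ the weights $\omega^R$ equal $X^R$ plus a constant on $R$, and off $R$ they depend on none of the variables in the subtree of $R$. Thus, if $R$ has depth $j$, then $\omega^R$ is an $\ell_j$-configuration on $R$ given the variables outside that subtree.

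Put $F_R=T(\omega^R)$. Siblings carry the same function, and the function at the root is $F=T(0,v)$. The function at an auxiliary leaf does not depend on the variable of that leaf. So auxiliary leaves contribute nothing to the sums in Proposition \ref{prop:tal}. Call a cell $R$ \emph{active} if $\lambda_R(\omega^R)>0$. By (G2) and the Observation, the hypotheses of that proposition hold for the blocks with
\[
  M=CL,\qquad\pi_Q=\PP(Q\text{ is active}).
\]

\textbf{Step 3} We estimate $\rho$, the $\pi_Q$ and the entropies. A cell $R$ of depth $j<J$ has at most $C\ell_j/\ell_{j+1}$ active children. Indeed, one geodesic for the common weights of the children meets $R_i^+$ for all the active $R_i$. By (G2) it does so within a piece of $C\ell_j$ edges, and such a piece comes within distance $\ell_{j+1}$ of at most $C\ell_j/\ell_{j+1}$ cubes of the grid. On $\mathcal G$ an inactive cell has no active children, by Lemma \ref{lem:cut}.

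The depth $J$ is a universal constant. So on $\mathcal G$, a cell of depth $j$ has at most $C\ell_j/\ell_k$ active descendants of depth $k$. Also, a ball of radius $O(m)$ meets a bounded number of cells of depth $j_0$, since such a cell is determined by $j_0$ cubes of side at least $m/\sqrt d$. Hence, for every $j\le J$ and every point $x$,
\begin{equation}
  \sum_{\text{cells }R\text{ of depth }j}\E\lambda_R(\omega^R)\le Cn,\qquad
  \sum_Q\pi_Q\le C\frac nL,\qquad
  \sum_{Q:\,\dist(x,Q)\le4dm}\pi_Q\le C\frac mL.\label{eq:counts}
\end{equation}
These bounds hold for every choice of the grids.

Now choose the grids independently at random. For a cell $R$ of depth $j$, the law of $\omega^R$ does not depend on the grids with index $j$ or more. So Lemma \ref{lem:cut} and \eqref{eq:counts} show that the sum of $\|r_R\|_2^2$ over the cells of depth $j<J$ has average at most $Cn\ell_j^{-1/3}+Cn^{d+2}n^{-10d}$. We can therefore fix grids for which
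\begin{equation}
  \rho^2\le CnL^{-1/3}\le Cn^{1-1/180}.\label{eq:rho}
\end{equation}

Apply Proposition \ref{prop:LSI} to each block, given the other variables. With Jensen's and H\"older's inequalities and \eqref{eq:counts}, we get
\begin{equation}
  \sum_Q\E\cL_Q(F_Q)\le Cn+CL^{\alpha/2}\sum_Q\pi_Q^{1-\varepsilon}\le Cn+CL^{\alpha/2}n^{d\varepsilon}\frac nL\le Cn.\label{eq:entsum}
\end{equation}

\textbf{Step 4} Let $H$ be the set of blocks with $\pi_Q\ge n^{-1/5}$. We use stationarity to show that
\begin{equation}
  \delta(H)^2\le Cn^{1-1/180}.\label{eq:H}
\end{equation}
Write $f\approx g$ if $\|f-g\|_2^2\le Cn^{1-1/180}$. All functions in this step are bounded by $Cn$, so events of probability $n^{-10d}$ can be ignored.

Let $S$ be the union of the blocks in $H$, and $S'$ the union of the other blocks. For $z\in\Z^d\cap[0,m]^d$ let $B_z$ be the set of blocks $Q$ with $\dist(Q+z,S)\le L$. Fix $Q$. By the last bound in \eqref{eq:counts}, at most $Cn^{1/5}m/L$ blocks of $H$ are within distance $L$ of some translate $Q+z$. Each of them is so for at most $CL^d$ values of $z$. Hence the proportion of $z$ with $Q\in B_z$ is at most
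\[
  Cn^{1/5}(L/m)^{d-1}\le Cn^{1/5}L/m.
\]
Here we used $d\ge2$. Averaging over $z$, we find one $z$ for which
\[
  M^2\sum_{Q\in B_z}\pi_Q\le Cn^{6/5}L^2/m\le Cn^{47/50}.
\]

Apply \eqref{eq:ES} and \eqref{eq:rho}, first with $B$ the set of auxiliary leaves, and then with $B_z$ added to it. Since $X^Q=X_Q$ on $\mathcal G$, we obtain functions $G_0,G_1$ with
\[
  T(0,v)\approx G_0(X_S,X_{S'}),\qquad T(0,v)\approx G_1(X_{S''}),
\]
where $S''$ is the union of the blocks not in $B_z$. The second relation is a property of the law of $X$. So by stationarity $T(z,z+v)\approx G_2(X_{S''+z})$ for some function $G_2$. As $|T(0,v)-T(z,z+v)|\le Cm\le Cn^{1/3}$, it follows that
\[
  G_0(X_S,X_{S'})\approx T(0,v)\approx G_2(X_{S''+z}).
\]
The set $S$ is at distance at least $L^\alpha$ from $S'\cup(S''+z)$. By Step 1, replacing $X_S$ by a copy $\tilde X_S$ independent of $X$ changes the joint law of $(X_S,X_{S'},X_{S''+z})$ by at most $Cn^{2d+1}L^{-\alpha\kappa}\le n^{-10d}$ in total variation. Therefore
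\[
  G_0(\tilde X_S,X_{S'})\approx G_2(X_{S''+z})\approx T(0,v).
\]
Fixing a suitable value of $\tilde X_S$, we get $T(0,v)\approx G_3(X_{S'})$ for some function $G_3$. On $\mathcal G$, the vector $X_{S'}$ equals $(X^Q)_{Q\notin H}$. Conditional expectation is the best approximation in $L^2$, so \eqref{eq:H} follows.

\textbf{Step 5} By \eqref{eq:counts} and the definition of $H$,
\[
  M^2\sum_{Q\notin H}\pi_Q^{5/4}\le CL^2\,n^{-1/20}\,\frac nL\le Cn^{97/100}.
\]
Take $t=(\log n)/100$ in \eqref{eq:tal}, so that $3^t\le n^{1/50}$. With \eqref{eq:rho}, \eqref{eq:entsum} and \eqref{eq:H} we conclude that
\[
  \Var T(0,v)\le C\Big(n^{1-1/180}+\frac n{\log n}+n^{99/100}\Big)\le C\frac n{\log n}.
\]
Theorem \ref{thm:main} is proved.\qed

\end{document}
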